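\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Uniformed Patroller Game on Trees:\\ Optimal Markov Patrols for Odd Attack Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the Uniformed Patroller Game, a Patroller commits to a Markov chain on a network. An Attacker, who sees her only at his own node, waits until she has been away for as many periods as he likes, and then attacks for $m$ periods. The game has been solved on stars, and numerically on some small networks. We solve it on every tree for every odd $m$. The value is $1-\cos^{m-1}\theta$, where the angle $\theta$ is found by a recursion on the branches of the tree. The optimal patrol is explicit, unique, and the same for all odd $m$. On the line with $n$ nodes, the case that first motivated the game, $\theta=\pi/(2n-2)$ and this patrol is the simple random walk. For even $m$ the same formula is an upper bound. It is correct up to a factor $1-O(n^{-2})$ on the line, and up to a factor $1-o(1)$ on trees in which every node is adjacent to $o(n)$ leaves. On networks with cycles, a corresponding angle determines the value up to a factor proportional to the size of the largest block.
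\end{abstract}

\section{Introduction}

In the patrolling games of Alpern, Morton and Papadaki (2011), an Attacker needs $m$ consecutive periods at one node of a network, and a Patroller wins if she calls at that node in time. Alpern, Chleboun and Katsikas (2019) gave the Attacker some information. The Patroller, who moves according to a Markov chain, wears a uniform. So the Attacker can stand at his node, watch her come and go, and begin once she has been absent for $d$ periods in a row. They solved this \emph{Uniformed Patroller Game} on the star, where the delay $d=2$ is optimal and the Patroller should reflect at the ends. With $k$ ends and odd $m$, the value is $1-(1-1/k)^{(m-1)/2}$.

The game was devised with a different tree in mind. Alpern and Katsikas (2019) trace it to the uniformed officers who walked the ten cars of a New York subway train, and describe the search for optimal patrols in that setting as a problem open for over thirty years. They treat the lines with four and five nodes numerically. To our knowledge, the value was not known for any infinite family of trees other than the stars.

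Our main finding (Theorem \ref{odd}) is the solution on every tree when $m$ is odd. We show that there is exactly one way to choose an acute angle $\theta$, and angles $\alpha(x,y)\in(0,\pi/2]$ for all ordered pairs of adjacent nodes $x\sim y$, so that
\begin{equation}\label{angles}
\alpha(x,y)+\alpha(y,x)=\frac{\pi}{2}+\theta\ \text{ on every edge},\qquad
\sum_{y\sim x}\sin^2\alpha(x,y)=1\ \text{ at every node}.
\end{equation}
The value of the game is then
\[
V=1-\cos^{m-1}\theta .
\]
The unique optimal patrol never stands still, and from an internal node $x$ it moves to $y$ with probability proportional to $\sin 2\alpha(x,y)$. Table \ref{examples} gives some examples. On the ten-car train $\theta=10^\circ$, so the best Markovian officer stops about $3\%$ of attacks when $m=3$ and about $22\%$ when $m=17$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline\hline
Tree & Equation for $\theta$ & Optimal patrol\\ \hline
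Star with $k$ ends & $k\sin^2\theta=1$ & simple random walk\\
Line with $n$ nodes & $(n-1)\theta=\pi/2$ & simple random walk\\
Legs of lengths $L_1,\dots,L_k$ & $\sum_i\sin^2(L_i\theta)=1$ & enters leg $i$ with odds $\sin(2L_i\theta)$,\\
joined at a center, $k\ge2$ & (least positive root) & simple random walk on each leg\\
\hline\hline
\end{tabular}
\caption{The solution for odd $m$ on three families of trees.}\label{examples}
\end{table}

The short delay found on the star does not persist. For odd $m$, on every tree of diameter at least five, the Attacker approaches the value only by waiting at a leaf for longer and longer.

For even $m$ we do not find the exact value, but we find it asymptotically on all trees that are not star-like. The formula above remains an upper bound. On the line it is correct up to a factor $1-O(n^{-2})$. On a sequence of growing trees it is asymptotically correct, uniformly in $m$, if and only if $\Delta\theta^2\to0$, where $\Delta$ is the largest number of leaves adjacent to one node (Theorem \ref{even}). This condition holds whenever $\Delta=o(n)$.

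The proofs rest on placing the network on a sphere, and this defines an angle for networks with cycles too. On bipartite networks with $m$ odd, the formula gives the exact performance of the best \emph{reversible} patrol. On any network it gives the value over all Markov patrols up to a factor $O(b)$, where $b$ is the size of the largest block (Theorem \ref{cycles}).

Throughout, the Patroller is Markovian and commits first. As in Alpern, Chleboun and Katsikas (2019), there is no cap on the delay. Alpern and Katsikas (2019) include such a cap, and require patrols to respect the symmetries of the network. We do not require symmetry, but the optimal patrol of Theorem \ref{odd} has it automatically.

Without a uniform, the line was solved by Papadaki et al.\ (2016), and the continuous game on trees by Bui and Lidbetter (2022). The journal account of the uniformed game is Alpern et al.\ (2022), and Lin (2019) gives a perimeter model in which uniforms cost nothing. Duan, George and Bullo (2018) design Markov patrols with unpredictable return times. Duan, Paccagnan and Bullo (2020) study an intruder who always knows the Patroller's position; they solve the star and, assuming a uniqueness conjecture, the line. John et al.\ (2026) add hidden states to such patrols.

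Several of our tools are borrowed. The spectral form of passage times of reversible chains is classical (Keilson 1979; Aldous and Fill 2002). The idea that optimizing an eigenvalue over edge weights is dual to an embedding problem comes from work on fastest mixing (Sun et al.\ 2006; G\"oring, Helmberg and Wappler 2008), and a trigonometric certificate for fastest mixing on a path appears in Boyd et al.\ (2006). Here there is a separate eigenvalue for each attacked node, and we solve the resulting embedding problem exactly on trees.

Sections \ref{s:return} and \ref{s:sphere} give general bounds and solve the line for odd $m$. Section \ref{s:angle} constructs the angles, and Section \ref{s:odd} proves the main result. Section \ref{s:even} treats even $m$, Section \ref{s:cycles} treats networks with cycles, and Section \ref{s:cost} compares the game with its plain-clothes version. Section \ref{s:end} lists what remains open.

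\section{Analysis}

A network $G$ is a connected undirected graph with $n\ge3$ nodes, and $m\ge2$. A \emph{patrol} is an irreducible transition matrix $P$ with $P(x,y)=0$ unless $y=x$ or $y\sim x$. Its stationary distribution is $(\pi_x)$. We say that $P$ \emph{never holds} if $P(x,x)=0$ for all $x$, and we write
\[
P_\eps=\eps I+(1-\eps)P.
\]
On a tree every patrol is reversible, since each edge is crossed alternately in its two directions.

Fix a node $v$, start the Patroller there, and let $T\ge1$ be the first later period in which she is at $v$. Put $f(t)=\Pr(T=t)$ and $S(t)=\Pr(T>t)$. An attack is a pair $(v,d)$ with $d\ge1$ and $S(d)>0$. It occupies periods $d,\dots,d+m-1$ after her last visit, so it is intercepted with probability
\[
Q(v,d)=1-\frac{S(d+m-1)}{S(d)} .
\]
The patrol guarantees $U(P)=\inf_{v,d}Q(v,d)$, and the value is $V=\sup_P U(P)$. Both are nondecreasing in $m$.

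We say that $P$ has \emph{hazard at least $h$} if $f(t+1)\ge hS(t)$ for all $v$ and all $t\ge1$. In that case $U(P)\ge1-(1-h)^{m-1}$.

\subsection{Return times}\label{s:return}

Let $\tau_y\ge0$ be the hitting time of $y$, and let $C(x,y)=\E_x\tau_y+\E_y\tau_x$ be the commute time. We use the following standard facts (Aldous and Fill 2002, Chapters 2 and 3).
\begin{itemize}
\item[(F1)] $\Pr_\pi(\tau_v=t)=\pi_vS(t)$ for $t\ge0$.
\item[(F2)] $\sum_z\pi_z\E_x\tau_z$ does not depend on $x$.
\item[(F3)] During a commute from $x$ to $y$ and back, the expected number of steps from $z$ to $z'$ is $\pi_zP(z,z')C(x,y)$.
\item[(F4)] Given edge conductances $c_{xy}\geq 0$, put $c_x=\sum_yc_{xy}$ and $\mathcal E(\phi)=\sum_{\text{edges }xy}c_{xy}(\phi(x)-\phi(y))^2$. If the walk $P(x,y)=c_{xy}/c_x$ is irreducible, then $C(x,y)=R(x,y)\sum_zc_z$, where $R$ is the effective resistance. Moreover $R$ is a metric, $(\phi(x)-\phi(y))^2\le R(x,y)\mathcal E(\phi)$, and $R(x,y)$ is the least energy of a unit flow from $x$ to $y$.
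\end{itemize}

Let $K_v$ be $P$ with the row and column of $v$ deleted. Let $\rho_v<1$ be its spectral radius, and put $\rho(P)=\max_v\rho_v$.

\begin{lemma}\label{basic}
Let $P$ be any patrol and $U=U(P)$. Then $U\le1-\rho(P)^{m-1}$. If $U>0$, then $C(x,y)\le4(m-1)/U$ for all $x,y$.
\end{lemma}

\begin{proof}
For all $v$ and $d\ge1$ we have $S(d+m-1)\le(1-U)S(d)$. Every $x\ne v$ can be reached from $v$ without revisiting $v$. Hence the row sums of $K_v^t$ are at most a constant times $S(t)$, which gives $\rho_v^{m-1}\le1-U$.

The same inequality gives $\sum_{t\ge d}S(t)\le(m-1)S(d)/U$. By (F1),
\[
\E_\pi\tau_v=\pi_v\sum_{d\ge1}\sum_{t\ge d}S(t)\le\frac{m-1}{U}\,\pi_v\sum_{d\ge1}S(d)\le\frac{m-1}{U}.
\]
By (F2), $\sum_z\pi_z\E_x\tau_z=\sum_z\pi_z\E_\pi\tau_z\le(m-1)/U$. Averaging $\E_x\tau_y\le\E_x\tau_z+\E_z\tau_y$ over $z$ with weights $\pi_z$ gives $\E_x\tau_y\le2(m-1)/U$.
\end{proof}

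Now suppose that $P$ is reversible, so that $K_v$ is self-adjoint for the inner product weighted by $\pi$. Put $g(x)=P(x,v)$ for $x\ne v$. Since $P(v,x)=\pi_xg(x)/\pi_v$, we have $f(j+2)=\langle g,K_v^jg\rangle_\pi/\pi_v$. Expanding $g$ in eigenvectors gives a nonnegative measure $\mu$ on the eigenvalues of $K_v$ such that
\begin{equation}\label{spectral}
f(j+2)=\int z^j\,d\mu(z),\qquad S(j+1)=\int\frac{z^j}{1-z}\,d\mu(z)\qquad(j\ge0).
\end{equation}
If $G$ is bipartite and $P$ never holds, then $f$ vanishes at odd times, and so $\mu$ is symmetric about $0$.

\begin{lemma}\label{lower}
Let $P$ be a reversible patrol and $\rho=\rho(P)$.
\begin{itemize}
\item[(a)] If $G$ is bipartite, $P$ never holds and $m$ is odd, then $Q(v,d)\ge1-\rho_v^{m-1}$ for every attack. Hence $U(P)=1-\rho^{m-1}$.
\item[(b)] On any network, the patrol $P_\eps$ with $\eps=\rho/(1+\rho)$ has hazard at least $(1-\rho)/(1+\rho)$.
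\end{itemize}
\end{lemma}

\begin{proof}
In case (a), $f(t+2)\le\rho_v^2f(t)$ for all $t\ge2$. This follows from \eqref{spectral} for even $t$, and both sides vanish for odd $t$. Summing over $t>d$ gives $S(d+2)\le\rho_v^2S(d)$. Apply this $(m-1)/2$ times, and use Lemma \ref{basic} for the equality.

In case (b), the matrices $\eps I+(1-\eps)K_v$ have all their eigenvalues in $[0,2\rho/(1+\rho)]$. By \eqref{spectral}, the patrol $P_\eps$ satisfies $S(t+1)\le\frac{2\rho}{1+\rho}S(t)$ for $t\ge1$.
\end{proof}

\subsection{A spherical bound and the line}\label{s:sphere}

Consider Euclidean space with one basis vector $e_v$ for each node. A \emph{placement} of $G$ assigns to each node $x$ a unit vector $u_x$ whose own coordinate $u_x(x)$ is zero. Its \emph{width} is the largest angle between the vectors of two adjacent nodes. Let $H(P)=\sum_x\pi_xP(x,x)$ be the fraction of periods in which the Patroller stands still.

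\begin{lemma}\label{sphere}
If $G$ has a placement of width $\theta$, then every reversible patrol satisfies
\[
1-\rho(P)\le(1-H(P))(1-\cos\theta).
\]
If $\rho(P)=\cos\theta$, then $P$ never holds, and each function $\phi_v(x)=u_x(v)$ satisfies $P\phi_v=\cos\theta\,\phi_v$ away from $v$.
\end{lemma}

\begin{proof}
Since $\phi_v(v)=0$, Rayleigh's principle gives
\begin{equation}\label{rayleigh}
\sum_{x,y}\pi_xP(x,y)\phi_v(x)\phi_v(y)\le\rho(P)\sum_x\pi_x\phi_v(x)^2 .
\end{equation}
Sum over $v$. The right side becomes $\rho(P)$. The left side becomes
\[
\sum_{x,y}\pi_xP(x,y)\langle u_x,u_y\rangle\ge H+(1-H)\cos\theta .
\]
This proves the inequality. Note that $\theta>0$, since a vector common to all nodes would be zero. So if $\rho(P)=\cos\theta$, then $H=0$ and \eqref{rayleigh} is an equality for every $v$. Equality means that $\phi_v$ lies in the eigenspace of $K_v$ for $\rho(P)$.
\end{proof}

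On the line, a quarter of a circle is enough.

\begin{proposition}\label{lineodd}
On the line with $n$ nodes and with $m$ odd, the simple random walk is optimal and
\[
V=1-\cos^{m-1}\Bigl(\frac{\pi}{2n-2}\Bigr).
\]
\end{proposition}

\begin{proof}
Number the nodes $0,\dots,n-1$ and put $\theta=\pi/(2n-2)$. The vectors $u_x=\sin(x\theta)e_0+\cos(x\theta)e_{n-1}$ form a placement of width $\theta$. Lemmas \ref{basic} and \ref{sphere} give the upper bound.

For the simple random walk, $K_v$ has one block for each side of $v$. Suppose that a side has $J\le n-1$ nodes, numbered $x=1,\dots,J$ by their distance from $v$. Its eigenvectors and eigenvalues are
\begin{equation}\label{side}
x\mapsto\sin(x\psi_i),\qquad z_i=\cos\psi_i,\qquad\text{where }\psi_i=\frac{(2i-1)\pi}{2J},\quad 1\le i\le J .
\end{equation}
So $\rho(P)=\cos\theta$, and Lemma \ref{lower}(a) applies.
\end{proof}

\subsection{The angle of a tree}\label{s:angle}

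Let $G$ be a tree. For $x\sim y$, the \emph{branch} $B(x,y)$ is the component of $G-x$ that contains $y$.

\begin{lemma}\label{exist}
The equations \eqref{angles} have exactly one solution with $\theta\in(0,\pi/2)$ and all $\alpha(x,y)\in(0,\pi/2]$. If $G$ has diameter $D$, then
\begin{equation}\label{range}
\frac{\pi}{2(n-1)}\le\theta\le\frac{\pi}{2D},\qquad \sin^2\theta\le\frac1{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
Root the tree at a leaf. Use the first equation of \eqref{angles} to eliminate the angles that point towards the root. The second equation then says that the angle on the edge leaving the root is $\pi/2$, and that
\begin{equation}\label{recursion}
\alpha(x,y)=\theta+\arcsin\Bigl(\sum_{z\text{ child of }y}\sin^2\alpha(y,z)\Bigr)^{1/2}
\end{equation}
whenever $y$ is a child of $x$.

For a trial value $\theta\in[0,\pi/2]$, evaluate \eqref{recursion} from the leaves upwards. On its right side, truncate each angle at $\pi/2$ and the sum at $1$. The resulting root angle is continuous and strictly increasing in $\theta$. It is $0$ at $\theta=0$, and it exceeds $\pi/2$ at $\theta=\pi/2$ because $n\ge3$. So it equals $\pi/2$ for exactly one $\theta$, which proves uniqueness.

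At this $\theta$ nothing is truncated. Indeed, if $\alpha(x,y)\le\pi/2$, then the sum in \eqref{recursion} is less than $1$, so each $\alpha(y,z)$ is less than $\pi/2$, and we continue downwards. Thus all downward angles lie in $[\theta,\pi/2]$, and so do the upward ones. This proves existence.

For \eqref{range}, note that $\sin^2(a+a')\ge\sin^2a+\sin^2a'$ when $a,a'\ge0$ and $a+a'\le\pi/2$. Induction using \eqref{recursion} then gives
\[
\alpha(x,y)\le|B(x,y)|\,\theta,\qquad \sin^2\alpha(x,y)\ge|B(x,y)|\sin^2\theta .
\]
Apply these to the root edge. Finally, $\alpha(x,y)\ge\theta+\alpha(y,z)$ for each child $z$ of $y$, so rooting at an end of a longest path gives $D\theta\le\pi/2$.
\end{proof}

We call $\theta$ the \emph{angle of the tree}. It can be found by bisection, with one pass through the tree for each trial value. The next lemma builds a placement in which every edge spans exactly this angle.

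\begin{lemma}\label{place}
A tree with angle $\theta$ has a placement $(u_x)$ with the following properties.
\begin{itemize}
\item[(a)] $u_x(v)>0$ if $v$ is a leaf other than $x$, and $u_x(v)=0$ otherwise.
\item[(b)] $\langle u_x,u_y\rangle=\cos\theta$ whenever $x\sim y$.
\item[(c)] If $x$ is a leaf with neighbor $y$, then $u_y=\cos\theta\,u_x+\sin\theta\,e_x$.
\item[(d)] Let $x$ be an internal node and $(p_y)$ a probability distribution on its neighbors. Then $\sum_yp_yu_y=\cos\theta\,u_x$ if and only if $p_y$ is proportional to $\sin2\alpha(x,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{angles}, all angles at an internal node are less than $\pi/2$. Define a vector $w_{xy}$ for each branch, by induction on its size. If $y$ is a leaf, put $w_{xy}=e_y$. Otherwise put
\[
w_{xy}=\frac1{\cos\alpha(y,x)}\sum_{z\sim y,\ z\ne x}\sin\alpha(y,z)\,w_{yz}.
\]
This vector is positive at the leaves in $B(x,y)$ and zero elsewhere. The vectors in the sum have disjoint supports, so $w_{xy}$ is a unit vector by \eqref{angles}. For the same reason
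\begin{equation}\label{udef}
u_x=\sum_{y\sim x}\sin\alpha(x,y)\,w_{xy}
\end{equation}
is a unit vector, and it satisfies (a).

Fix an edge $xy$ and write $\alpha=\alpha(x,y)$. The vectors $w_{xy}$ and $w_{yx}$ are orthonormal, and
\[
u_x=\sin\alpha\,w_{xy}+\cos\alpha\,w_{yx},\qquad
u_y=\sin(\alpha-\theta)\,w_{xy}+\cos(\alpha-\theta)\,w_{yx}.
\]
The first identity follows from the definition of $w_{yx}$ if $x$ is internal, and from $\alpha=\pi/2$ if $x$ is a leaf. The second is the first with $x$ and $y$ exchanged, since $\alpha(y,x)=\pi/2-(\alpha-\theta)$. Together they give (b), and also
\[
u_y-\cos\theta\,u_x=\sin\theta\,(\sin\alpha\,w_{yx}-\cos\alpha\,w_{xy}).
\]
If $x$ is a leaf, this is (c). If $x$ is internal, the right side equals $\frac{\sin\theta}{\cos\alpha}(\sin\alpha\,u_x-w_{xy})$. So the equation in (d) is equivalent to
\[
\sum_{y\sim x}\frac{p_y}{\cos\alpha(x,y)}\,w_{xy}=\Bigl(\sum_{y\sim x}p_y\tan\alpha(x,y)\Bigr)u_x .
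\]
The vectors $w_{xy}$ with $y\sim x$ are orthonormal. By \eqref{udef}, this equation forces $p_y=\kappa\sin\alpha(x,y)\cos\alpha(x,y)$ for some constant $\kappa$. Conversely, for such $p$ both sides equal $\kappa u_x$, by \eqref{angles}.
\end{proof}

\subsection{Odd attack duration}\label{s:odd}

Let $P^*$ be the patrol that never holds, and that moves from each internal node $x$ according to
\[
P^*(x,y)=\frac{\sin2\alpha(x,y)}{\sum_{z\sim x}\sin2\alpha(x,z)} .
\]

\begin{theorem}\label{odd}
Consider the game with a Markovian Patroller and unrestricted delay, on a tree with angle $\theta$. For every odd attack duration $m$, the value is
\[
V=1-\cos^{m-1}\theta,
\]
and $P^*$ is the unique optimal patrol. For even $m$ we have $V\le1-\cos^{m-1}\theta$.
\end{theorem}

\begin{proof}
Every patrol on a tree is reversible, and the placement of Lemma \ref{place} has width $\theta$. So $\rho(P)\ge\cos\theta$ for every patrol, by Lemma \ref{sphere}. Lemma \ref{basic} gives the upper bound for all $m$.

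Now take $P=P^*$ and a leaf $\ell$. By Lemma \ref{place}(a), (c) and (d), the function $x\mapsto u_x(\ell)$ is a positive eigenvector of $K_\ell$ with eigenvalue $\cos\theta$. Hence $\rho_\ell=\cos\theta$ by the Perron--Frobenius theorem. If $v$ is internal, then $K_v$ has one diagonal block for each branch at $v$. Each branch misses some leaf $\ell$, so its block is a proper principal submatrix of the irreducible matrix $K_\ell$. Therefore $\rho_v<\cos\theta$. Thus $\rho(P^*)=\cos\theta$, and Lemma \ref{lower}(a) gives $U(P^*)=1-\cos^{m-1}\theta$ for odd $m$.

Finally, let $P$ be optimal for some odd $m$. Lemma \ref{basic} forces $\rho(P)=\cos\theta$. By Lemma \ref{sphere}, $P$ never holds. The same lemma, with Lemma \ref{place}(a), gives $\sum_yP(x,y)u_y=\cos\theta\,u_x$ at every internal node $x$. So $P=P^*$ by Lemma \ref{place}(d).
\end{proof}

The entries of Table \ref{examples} follow, because a branch that is a path with $L$ nodes, entered at one end, has angle $L\theta$. For the star we recover the formula of Alpern, Chleboun and Katsikas (2019). By \eqref{range}, for odd $m$ the star has the largest value among trees with $n$ nodes, and the line has the smallest.

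The smallest tree that is neither a star nor a line has legs of lengths $1,1,2$. Here $2\sin^2\theta+\sin^22\theta=1$, so for $m=3$ the value is $\sin^2\theta=(3-\sqrt5)/4\approx0.191$. From the center, the Patroller enters each short leg with probability about $0.309$ and the long leg with probability about $0.382$.

We next consider the Attacker's reply.

\begin{proposition}
Let $m$ be odd and let the Patroller use $P^*$ on a tree. At every leaf $\ell$ we have $Q(\ell,d)\to V$ as $d\to\infty$. If the diameter is at least $5$, then $Q(v,d)>V$ for every attack, so no finite delay is optimal.
\end{proposition}

\begin{proof}
At a leaf, $g$ is not orthogonal to the positive eigenvector of $K_\ell$. So the symmetric measure $\mu$ has atoms at $\pm\cos\theta$, and \eqref{spectral} gives $S(d+2)/S(d)\to\cos^2\theta$. This proves the first claim.

At an internal node, $Q(v,d)\ge1-\rho_v^{m-1}>V$. Suppose that $Q(\ell,d)=V$ at a leaf. Then the proof of Lemma \ref{lower}(a) gives $f(t+2)=\cos^2\theta\,f(t)$ for all $t>d$. So $\mu$ is supported on $\{0,\pm\cos\theta\}$, which means that $K_\ell^3g=\cos^2\theta\,K_\ell g$. If the diameter is at least $5$, some node is at distance $4$ from $\ell$. At that node the left side is positive and the right side is zero, a contradiction.
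\end{proof}

\subsection{Even attack duration}\label{s:even}

In this section $G$ is a tree, and we write
\[
\lambda=1-\cos\theta,\qquad F_m=1-\cos^{m-1}\theta .
\]
By \eqref{range}, $\lambda\le\sin^2\theta\le1/(n-1)$. By concavity, a patrol with hazard at least $a\lambda$, where $0\le a\le1$, guarantees at least $aF_m$ for every $m$.

The patrol $P^*$ returns only at even times, and the Attacker can exploit this when $m$ is even. Holding hides the parity, but Lemma \ref{sphere} shows that it has a price. We need to know how little holding is enough.

Let $P$ be a patrol that never holds, fix $v$, and let $0<\eps\le1/2$. Let $\mu_+$ be the restriction of the symmetric measure $\mu$ to $[0,1)$, with any atom at $0$ halved. Put $\xi(z)=\eps+(1-\eps)z$ and
\[
M(j)=\int\xi(z)^j\,d\mu_+\Big/\int\frac{\xi(z)^j}{1-z}\,d\mu_+ .
\]
This is a weighted mean of the numbers $1-z$, so $M(j)\ge1-\rho(P)$. Write $f_\eps$ and $S_\eps$ for the return probabilities under $P_\eps$.

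\begin{lemma}\label{parity}
Let $0\le h\le1-\rho(P)$. If $j=0$, or if $h\le(1-e^{-2\eps j})M(j)$, then
\[
f_\eps(j+2)\ge(1-\eps)\,h\,S_\eps(j+1).
\]
The same holds if $f_\eps$, $S_\eps$ and $\mu$ count only the excursions into one branch at $v$.
\end{lemma}

\begin{proof}
Passing from $P$ to $P_\eps$ replaces $K_v$ by $\xi(K_v)$ and $g$ by $(1-\eps)g$. By \eqref{spectral},
\[
f_\eps(j+2)-(1-\eps)hS_\eps(j+1)=(1-\eps)^2\int\xi(z)^j\Bigl(1-\frac h{1-z}\Bigr)d\mu(z).
\]
The bracket lies in $[0,1]$, which settles the case $j=0$. If $z\ge0$ and $\xi(-z)<0$, then $|\xi(-z)|=\xi(z)-2\eps\le(1-2\eps)\xi(z)$. So $\xi(-z)^j\ge-e^{-2\eps j}\xi(z)^j$ for all $z\in[0,1)$. Pairing $z$ with $-z$, the integral is at least
\[
\int\xi(z)^j\Bigl(1-e^{-2\eps j}-\frac h{1-z}\Bigr)d\mu_+(z),
\]
and this is nonnegative by assumption. For a single branch, restrict $K_v$ and $g$ to that branch.
\end{proof}

On the line, it is enough to hold about once in $n^2$ periods.

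\begin{proposition}
On the line with $n$ nodes, for every $m\ge2$,
\[
(1-600\lambda)F_m\le V\le F_m .
\]
Thus $V=(1-O(n^{-2}))F_m$, uniformly in $m$.
\end{proposition}

\begin{proof}
Put $\eps=600\lambda$. If $\eps>1/2$, use Lemma \ref{lower}(b), which gives a patrol with hazard at least $\lambda/2$. Otherwise let $P$ be the simple random walk. We show that $P_\eps$ has hazard at least $(1-\eps)\lambda$. By Lemma \ref{parity} with $h=\lambda$, it suffices to prove that
\begin{equation}\label{goal}
M(j)-\lambda\ge\frac{\lambda}{e^{1200\lambda j}-1}
\end{equation}
for every $j\ge1$ and each side of each node.

Take a side with $J$ nodes. The eigenvectors \eqref{side} have equal norms, and $g$ is supported on the node $x=1$. So $\mu$ gives $z_i$ a mass proportional to $\sin^2\psi_i=1-z_i^2$. Therefore $M(j)$ is the mean of $1-z_i$ over the indices with $z_i\ge0$, with weights $\omega_i=(1+z_i)\xi(z_i)^j$, halved if $z_i=0$. We have $\omega_i\le2$ always, and $\omega_i\ge z_i^j$ when $z_i>0$.

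Suppose first that $\lambda j\le1/800$. Let $i_0=\lfloor J/(8\sqrt j)\rfloor$. For $i\le2i_0$ we have $\psi_i\le\pi/(4\sqrt j)$, so $\omega_i\ge1-\pi^2/32>1/2$. Hence the indices $i>i_0$ carry at least a fifth of the total weight (all of it if $i_0=0$). These indices have $\psi_i\ge\pi/(16\sqrt j)$ and $1-z_i\ge\psi_i^2/3$. It follows that $M(j)\ge1/(400j)$. So $M(j)-\lambda\ge1/(800j)$, while the right side of \eqref{goal} is at most $1/(1200j)$.

Suppose next that $\lambda j>1/800$. We claim that $M(j)-\lambda\ge\lambda e^{-20\lambda j}/3$. This is clear if $1-z_1\ge2\lambda$. Otherwise $\lambda\le1-z_1<2\lambda\le1/600$, and $\psi_2=3\psi_1$ gives $2\lambda\le1-z_2\le18\lambda$. The share of the weight carried by the indices $i\ge2$ is then at least $z_2^j/3\ge e^{-20\lambda j}/3$, which proves the claim. Since $e^{1180\lambda j}>4$, inequality \eqref{goal} follows.
\end{proof}

For a general tree, let $\Delta\ge1$ be the largest number of leaves adjacent to a single node.

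\begin{theorem}\label{even}
Consider the game with a Markovian Patroller and unrestricted delay, on a tree with angle $\theta$.
\begin{itemize}
\item[(a)] For even $m\ge4$ we have $F_{m-1}\le V\le F_m$. For $m=2$ we have $\tan^2(\theta/2)\le V\le F_2=\lambda$.
\item[(b)] For every $\eta\in(0,1)$ there is a $\delta>0$, depending only on $\eta$, such that $\Delta\lambda\le\delta$ implies $V\ge(1-\eta)F_m$ for all $m$.
\item[(c)] If $m=2$ and $\Delta\ge2$, then $V\le\bigl(1-(\Delta\lambda)^2/32\bigr)F_2$.
\end{itemize}
Hence, along a sequence of trees with $n\to\infty$, we have $V/F_m\to1$ uniformly in $m$ if and only if $\Delta\theta^2\to0$. This holds in particular if $\Delta=o(n)$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{odd}, monotonicity in $m$, and Lemma \ref{lower}(b) applied to $P^*$.

For (b), put $\eps=\eta/10$. We first alter $P^*$ slightly so that every node has a fair chance of an immediate return, and then add holding. Regard $P^*$ as the walk with conductances $c_{xy}=\pi_xP^*(x,y)$, so that $c_x=\pi_x$.

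Root the tree at an internal node. Go through the internal nodes in order of depth, and pair each one that is still unpaired with one of its children. Every internal node is then paired. A \emph{group} consists of a pair and the unpaired leaves adjacent to it, of which there are at most $2\Delta$. The groups partition the nodes.

In each group $A$, add conductance $\eps\pi(A)/4$ to the edge joining the pair, and $\eps\pi(A)/(8\Delta)$ to each edge leading to an unpaired leaf. Call the new conductances $c'$ and their walk $P'$. The weights of the nodes of $A$ have grown by at most $\eps\pi(A)$ in total, so $c'_x\le2\pi(A)$ for $x\in A$. It follows that every node $v$ has a neighbor $y$ with
\begin{equation}\label{quick}
P'(v,y)P'(y,v)\ge\frac{\eps^2}{64\Delta}.
\end{equation}
Indeed, for a paired node and its partner both factors are at least $\eps/8$. For an unpaired leaf the first factor is $1$ and the second is at least $\eps/(16\Delta)$.

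Next we check that the eigenvalues have changed little. For $m=3$ we have $U(P^*)=\sin^2\theta\ge\lambda$. By Lemma \ref{basic} and (F4), all effective resistances for $c$ are therefore at most $8/\lambda$. Let $\phi$ vanish at $v$. Then $\max\phi^2\le8\mathcal E(\phi)/\lambda$, and Rayleigh's principle gives $\sum_x\pi_x\phi(x)^2\le\mathcal E(\phi)/\lambda$. Writing $\mathcal E'\ge\mathcal E$ for the energy with conductances $c'$, we get
\[
\sum_xc'_x\phi(x)^2\le\sum_x\pi_x\phi(x)^2+\eps\max\phi^2\le\frac{1+8\eps}{\lambda}\,\mathcal E'(\phi).
\]
Hence $1-\rho(P')\ge\lambda/(1+8\eps)$.

Now use the patrol $P'_\eps$. Let $j_0=\lceil\log(1/\eps)/(2\eps)\rceil$ and $\delta=\eps^{j_0+2}/256$. For $j\ge j_0$, Lemma \ref{parity} with $h=(1-\eps)\lambda/(1+8\eps)$ gives
\[
f_\eps(j+2)\ge(1-10\eps)\lambda\,S_\eps(j+1).
\]
For $j<j_0$, the Patroller may step to the neighbor in \eqref{quick}, hold there $j$ times, and return. So $f_\eps(j+2)\ge\delta/\Delta\ge\lambda$. Thus $P'_\eps$ has hazard at least $(1-\eta)\lambda$, which proves (b).

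For (c), let $P$ be a patrol with $U=U(P)$. Since $\Delta\lambda\le1$, we may assume that $U\ge\lambda/2$. Let $x$ be adjacent to $\Delta$ leaves, and put $r=P(x,x)$. One of these leaves, say $\ell$, has $p=P(x,\ell)\le1/\Delta$. The attack at $\ell$ with delay $2$ gives
\[
U\le Q(\ell,2)=\frac{rp}{1-p}\le\frac{2r}{\Delta}.
\]
A commute between $x$ and a neighbor $y$ contains exactly one step from $x$ to $y$. So (F3) and Lemma \ref{basic} give $\pi_xP(x,y)=1/C(x,y)\ge U/4$, and hence $\pi_x\ge\Delta U/4$. Therefore
\[
H(P)\ge\pi_xr\ge(\Delta U)^2/8\ge(\Delta\lambda)^2/32 .
\]
Lemmas \ref{basic} and \ref{sphere} give $U\le(1-H(P))\lambda$, which proves (c).

The final statement follows from (b) and (c), because $\lambda\le1/(n-1)$ and $\lambda\sim\theta^2/2$.
\end{proof}

On the star with $k$ ends, $\tan^2(\theta/2)=2k-1-2\sqrt{k(k-1)}$, which is the value found for $m=2$ by Alpern, Chleboun and Katsikas (2019). So their value is the lower bound in (a), while long lines approach the upper bound, which is about twice as large.

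Alpern and Katsikas (2019) conjecture that it is always optimal to reflect at leaves. With unrestricted delay, Theorem \ref{odd} confirms this on trees for odd $m$. The condition on $m$ cannot simply be dropped. Take $m=2$ and $k$ legs of length two. Then $\Delta=1$ and $\lambda\sim1/(8k)$, so $V\sim\lambda$ by (b). If the Patroller reflects at leaves, a trip from the middle node of a leg to its leaf ends after two periods. An attack at a middle node with delay $2$ is then intercepted with probability $rp/(1-p)$, where $r$ and $p$ are the probabilities of holding at the center and of entering that leg. The proof of (c), with $k$ in place of $\Delta$, gives $U\le(1-(k\lambda)^2/32)\lambda$. For large $k$ this is less than $V$.

\subsection{Networks with cycles}\label{s:cycles}

Define the \emph{angle} $\theta$ of any network to be the least width of a placement. The minimum exists by compactness, and it is positive. It is less than $\pi/2$, as we see by taking $u_x$ proportional to $\sum_{v\ne x}e_v$. On a tree this agrees with the earlier definition, by Lemma \ref{place} and by Lemma \ref{sphere} applied to $P^*$.

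A \emph{block} is a maximal connected subgraph with no cut node of its own. Let $b$ be the number of nodes in the largest block, so that $b=2$ for trees.

\begin{theorem}\label{cycles}
Consider the game with a Markovian Patroller and unrestricted delay, on a network with angle $\theta$.
\begin{itemize}
\item[(a)] Every reversible patrol has $U(P)\le1-\cos^{m-1}\theta$. If the network is bipartite and $m$ is odd, some reversible patrol attains this bound.
\item[(b)] For every $m\ge2$, the value over all patrols satisfies
\[
1-\bigl(1-\tan^2(\theta/2)\bigr)^{m-1}\le V\le8(b-1)(m-1)(1-\cos\theta).
\]
In particular, $V$ is within a factor $O(b)$ of $1-\cos^{m-1}\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in (a) follows from Lemmas \ref{basic} and \ref{sphere}. By Lemma \ref{lower}, both lower bounds follow once we find conductances whose walk has $\rho(P)=\cos\theta$.

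For a function $\phi$ that vanishes at some node, define a vector indexed by the edges:
\[
\Gamma_{xy}(\phi)=2\phi(x)\phi(y)-\cos\theta\,\bigl(\phi(x)^2+\phi(y)^2\bigr).
\]
We claim that no finite sum $\sum_i\Gamma(\phi_i)$ is positive on every edge. Suppose that one is. Let $\phi_i$ vanish at $v_i$, and put $a_x(v)=\bigl(\sum_{i:v_i=v}\phi_i(x)^2\bigr)^{1/2}$. Then $a_x(x)=0$. By the Cauchy--Schwarz inequality, every edge satisfies
\[
2\langle a_x,a_y\rangle>\cos\theta\,(|a_x|^2+|a_y|^2)\ge2\cos\theta\,|a_x||a_y| .
\]
So the vectors $a_x$ are nonzero, and normalizing them gives a placement of width less than $\theta$. This is impossible.

These finite sums form a convex cone, which can therefore be separated from the open positive orthant. This gives conductances $c\ge0$, not all zero, with $\sum_ec_e\Gamma_e(\phi)\le0$ for every such $\phi$. The edges with $c_e>0$ form a connected spanning subgraph, since otherwise the indicator of a component containing one of them would violate this inequality. So the walk with conductances $c$ is a patrol. By Rayleigh's principle the inequality says that $\rho_v\le\cos\theta$ for all $v$, and Lemma \ref{sphere} gives $\rho(P)=\cos\theta$.

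For the upper bound in (b), let $P$ be any patrol with $U=U(P)>0$ and commute times $C$. Let $P^\circ$ be the walk with conductances $c_{xy}=\pi_xP(x,y)+\pi_yP(y,x)$, so that $\sum_xc_x\le2$. We bound its resistances by the method of random paths (Lyons and Peres 2016).

Let $x\neq y$ lie in one block. Run $P$ from $x$ until it hits $y$, and erase the loops. The resulting simple path stays in the block, so it has at most $b-1$ edges. By (F3), it uses an edge $e$ with probability $q_e\le c_eC(x,y)$. The average of the unit flows along these paths has energy at most
\[
\sum_{e:\,c_e>0}\frac{q_e^2}{c_e}\le C(x,y)\sum_eq_e\le(b-1)C(x,y).
\]
Thus $R(x,y)\le(b-1)C(x,y)$. This extends to all pairs of nodes, because $R$ is a metric and $C$ is additive across the cut nodes that separate $x$ from $y$.

By (F4) and Lemma \ref{basic}, every expected hitting time of $P^\circ$ is at most $8(b-1)(m-1)/U$. For $P^\circ$, the expected hitting times of $v$ are the row sums of $(I-K_v)^{-1}$, so the largest is at least $1/(1-\rho_v)$. With Lemma \ref{sphere}, this gives
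\[
\frac{U}{8(b-1)(m-1)}\le1-\rho(P^\circ)\le1-\cos\theta .
\]

For the last statement, note that $V\le1$, and that both $1-\cos^{m-1}\theta$ and the lower bound in (b) are within constant factors of $\min\{1,(m-1)\theta^2\}$.
\end{proof}

A factor of order $b$ is needed in a bound that holds for all $m$. On the circle with $n$ nodes and $m=n$, walking in one direction gives $V=1$. Folding the circle onto a line with $\lfloor n/2\rfloor$ edges, and using the placement of Proposition \ref{lineodd}, shows that $\theta\le\pi/(2\lfloor n/2\rfloor)$. So $(m-1)(1-\cos\theta)=O(1/n)$, while $b=n$.

\subsection{What the uniform costs on a tree}\label{s:cost}

Let $\tilde V$ be the value when a Markovian Patroller starts from her stationary distribution and the Attacker sees nothing. He simply chooses a node and $m$ consecutive periods.

\begin{proposition}
On a tree with $n$ nodes and angle $\theta$, for every $m\ge2$,
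\[
\frac{n\theta^2}{4m}\le\frac V{\tilde V}\le\frac{(m-1)\,n\theta^2}{2}.
\]
\end{proposition}

\begin{proof}
Some node has $\pi_v\le1/n$, so $\tilde V\le m/n$. The simple random walk never holds and has $\pi_v\ge1/(2n)$ at every node, so $\tilde V\ge1/n$. Theorems \ref{odd} and \ref{even}(a) give $\theta^2/4\le V\le(m-1)\theta^2/2$.
\end{proof}

For fixed $m$, the uniform therefore divides the interception probability by a factor of order $1/(n\theta^2)$. This factor is bounded on stars and is of order $n$ on lines. By \eqref{range}, it is unbounded on any family of trees whose diameter grows faster than $\sqrt n$.

\section{Conclusion}\label{s:end}

For a Markovian Patroller on a tree, with odd attack duration and unrestricted delay, the equations \eqref{angles} determine both the value and the unique optimal patrol. The same formula is asymptotically correct for even durations when $\Delta\theta^2\to0$. Two features of the solution on the star are thus special. Frequent holding is not needed for asymptotic optimality when $\Delta\theta^2\to0$, and for odd $m$ the short delay ceases to be optimal once the diameter reaches five.

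The exact value for even $m$ remains open, even on the line. On networks with large blocks, Theorem \ref{cycles} leaves a gap, which measures what the Patroller can gain by circulating in a preferred direction. Our upper bounds do not apply to a Patroller with memory, or to an Attacker who can wait only for a limited time.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aldous D, Fill JA (2002). \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph.
\item Alpern S, Chleboun P, Katsikas S (2019). The uniformed patroller game. arXiv:1908.07366.
\item Alpern S, Chleboun P, Katsikas S, Lin KY (2022). Adversarial patrolling in a uniform. \emph{Operations Research}, doi:10.1287/opre.2021.2152.
\item Alpern S, Katsikas S (2019). The uniformed patroller game. arXiv:1908.01859.
\item Alpern S, Morton A, Papadaki K (2011). Patrolling games. \emph{Operations Research} 59(5):1246--1257.
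\item Boyd S, Diaconis P, Sun J, Xiao L (2006). Fastest mixing Markov chain on a path. \emph{American Mathematical Monthly} 113(1):70--74.
\item Bui T, Lidbetter T (2022). Optimal patrolling strategies for trees and complete networks. arXiv:2210.15045.
\item Duan X, George M, Bullo F (2018). Markov chains with maximum return time entropy for robotic surveillance. arXiv:1803.07705.
\item Duan X, Paccagnan D, Bullo F (2020). Stochastic strategies for robotic surveillance as Stackelberg games. arXiv:2011.07604.
\item G\"oring F, Helmberg C, Wappler M (2008). Embedded in the shadow of the separator. \emph{SIAM Journal on Optimization} 19(1):472--501.
\item John Y, D\'iaz-Garc\'ia G, Marden JR, Bullo F (2026). Deceptive stochastic patrolling via Markov chain lifting. arXiv:2610.10903.
\item Keilson J (1979). \emph{Markov Chain Models: Rarity and Exponentiality}. Springer.
\item Lin KY (2019). Optimal patrol of a perimeter. arXiv:1905.03600.
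\item Lyons R, Peres Y (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\item Papadaki K, Alpern S, Lidbetter T, Morton A (2016). Patrolling a border. \emph{Operations Research} 64(6):1256--1269.
\item Sun J, Boyd S, Xiao L, Diaconis P (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Review} 48(4):681--699.
\end{list}

\end{document}
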